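# Uncomputable Minimal Times in Single-Field Quantum Control via Dark States and Differential Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least time in which a pulse can reach a prescribed fidelity is a basic figure of merit in quantum control. We show that no algorithm computes it in general. We construct one closed, finite-dimensional, operator-controllable system $H_0+u(t)H_1$, with rational matrices and a single real control. For each fidelity threshold in $(1/2,1]$ there is a target state such that every left-computably enumerable number in $(0,1)$, including Chaitin's $\Omega$, is the minimal time from some rational initial state. For this system, no algorithm approximates the minimal time within any constant factor, and convergent hierarchies of lower bounds have no computable rate. The optimal pulses are smooth and satisfy the convergence criterion of the Magnus expansion. A second controllable system, with three controls, realises every left-computably enumerable number in $[1,2]$ as the exact synthesis time of a rational gate. The systems are specially built and of large dimension. The best fidelity attainable by a given time with bounded pulses remains computable.

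## 1. Introduction

Much of quantum control is a race against decoherence. In magnetic resonance, shorter pulse sequences lose less signal to relaxation [1]. In quantum computing, the duration of a gate limits its accuracy. In many-body physics, numerical optimisation is used to locate the quantum speed limit [2]. In each case, one wants the least time in which some pulse completes the task.

Whether a closed system can reach every gate is decided by a finite computation with its Lie algebra [3]. Minimal times are known in closed form only for small or highly symmetric systems [1]. For general systems, Marecek and Vala [4] combine the Magnus expansion with semidefinite relaxations, and obtain asymptotic convergence in the real-number model of Blum, Shub and Smale. They name two open challenges: a counterpart in the Turing model, and an overall rate of convergence. Their framework includes fidelity as a constraint among its options. Later work develops the polynomial formulation [5] and certified bounds [6]. Most recently, Naceur and Balada Gaggioli [7] give a hierarchy of lower bounds on the time needed to reach a fidelity threshold.

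In this paper, we show that both challenges have a negative answer once the fidelity is a constraint. This is so in the standard model of the field: a fixed controllable system, one control, and a short horizon. We also identify the numbers that occur. Minimal times for bounded pulses can always be approximated from below, and every number in $(0,1)$ that can be so approximated is a minimal time.

The closest earlier result is that of Bondar and Pechen [8], who prove that *digitised* quantum control is undecidable. There, a policy is a word of unbounded length over a finite set of operations, and a Diophantine equation is encoded in the observable. They contrast this with continuous pulses, for which controllability is decidable. Our pulses take a continuum of values, and our horizon is bounded.

A second line of work concerns classical differential equations. Graça, Zhong and Buescu [9] show that the blow-up time of a computable analytic equation can be uncomputable. For polynomial equations, blow-up [10] and Lyapunov stability [11] are undecidable. These results do not transfer directly to a closed quantum system, whose flows are isometries of a compact space and which has no state constraints or running cost.

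We borrow the passage from Diophantine equations to trigonometric expressions from Richardson [12, 13]. The recovery of a state from one scalar signal follows generic observability [14] and the primitive element theorem of differential algebra [15]. The main new device is a probe qubit that turns a condition on the final fidelity into an exact algebraic constraint on the whole trajectory.

## 2. The Problem

With $\hbar=1$, consider an $N$-level system

$$
i\dot U(t)=H(t)U(t),\qquad U(0)=I,\qquad H(t)=H_0+\sum_{j=1}^k u_j(t)H_j. \tag{1}
$$

The matrices $H_j$ are traceless and Hermitian. Unless stated otherwise, a pulse is a measurable function with $|u_j(t)|\le1$. States are given by nonzero vectors, and their fidelity is $\mathcal F(\phi,\psi)=|\phi^\dagger\psi|^2/(\|\phi\|^2\|\psi\|^2)$. For a threshold $\eta$ and a gate $U^*\in SU(N)$, define

$$
T_\eta(\psi,\phi)=\inf\{T:\ \mathcal F(\phi,U(T)\psi)\ge\eta\text{ for some pulse}\},
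$$

$$
T(U^*)=\inf\{T:\ U(T)=U^*\text{ for some pulse}\}.
$$

The system is *operator controllable* if $iH_0,\dots,iH_k$ generate $\mathfrak{su}(N)$. All these times are then finite [3]. We ask whether they can be computed from exact data.

## 3. Notation and Definitions

A vector or matrix is *rational* if its entries lie in $\mathbb Q(i)$. Matrix norms are operator norms. We write $j^nY=(Y,Y',\dots,Y^{(n)})$ for the $n$-jet of a function $Y$.

A real number is *left-computably enumerable* (left-c.e.) if it is the supremum of a computably enumerable set of rationals. Chaitin's halting probability $\Omega\in(0,1)$ is left-c.e. and uncomputable [16]. Let $W_1,W_2,\dots$ be a standard enumeration of the computably enumerable sets of rationals, and put

$$
\tau_e=\sup\,(W_e\cup\{1/e\})\in(0,\infty].
$$

Every positive left-c.e. real is some $\tau_e$. By padding programs, one can compute from $e$ and a rational $\delta>0$ arbitrarily large indices $e'$ with $\tau_{e'}=\delta\tau_e$. We call this *re-indexing*.

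## 4. Our Approach

We first represent $\tau_e$ as a blow-up time. We need the exact time, with rational data and a single vector field.

**Proposition 1.** *There are a polynomial vector field $p\in\mathbb Q[y_1,\dots,y_d]^d$ with $p_1=1$, and a vector $y^0$ of rational functions over $\mathbb Q$ without poles at positive integers, with the following property. The solution of $\dot y=p(y)$, $y(0)=y^0(e)$, has maximal forward interval $[0,\tau_e)$, and $|y(t)|\to\infty$ as $t\to\tau_e$.*

A single control produces a single signal. We therefore compress this solution into one scalar function, which dies out exactly when the solution blows up.

**Proposition 2.** *There are integers $n\ge3$ and $e_0$, a polynomial $F$ in $n$ variables over $\mathbb Q$, and smooth functions $Y_e$ on $[0,\tau_e)$, for $e\ge e_0$, such that:*

*(a) the vector $j^{n-1}Y_e(0)$ is rational, and both it and a bound on $\sup|j^nY_e|$ are computable from $e$;*

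*(b) $j^{n-1}Y_e$ never vanishes, and all derivatives of $Y_e$, including $Y_e$ itself, tend to $0$ as $t\to\tau_e$;*

*(c) for every rational $\rho_0>0$ outside a finite set computable from $e$, the function $\rho_0Y_e$ solves*

$$
F(j^{n-1}Y)=0, \tag{2}
$$

*and every $C^{n-1}$ solution on $[0,T]$ with the same initial jet equals $\rho_0Y_e$ on $[0,T]\cap[0,\tau_e)$.*

Both propositions are proved in the Supplementary Material. A solution of (2) with this initial jet thus comes to rest at time $\tau_e$, and cannot do so earlier. It remains to make a quantum system obey (2).

## 5. The Constructive Argument

We first rewrite (2) as a linear constraint on a system of real rotations. Call a solution of

$$
\dot a=(A_0+u(t)A_1)a \tag{3}
$$

*dark* if $f^{\mathsf T}a(t)=0$ throughout, for a given vector $f$.

**Proposition 3.** *There are rational antisymmetric matrices $A_0,A_1\in\mathbb R^{M\times M}$, nonzero rational vectors $f,b\in\mathbb R^M$ with $\|f\|\le1$, and a computable sequence of rational vectors $a_e\in\mathbb R^M$, with the following properties. Let $\mathcal V$ be the smallest subspace that contains $f$ and is invariant under $A_0,A_1$. Both matrices vanish on $\mathcal V^\perp$, the vectors $b,a_e$ lie in $\mathcal V$, and*

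$$
\|a_e\|=\|b\|,\qquad A_0b=0,\qquad f^{\mathsf T}b=0,\qquad A_1b\ne0.
$$

*For solutions of (3) with $a(0)=a_e$:*

*(i) if $\tau_e<\infty$, a smooth pulse $u_e$ with $|u_e|\le1$ gives a dark solution with $a(\tau_e)=b$;*

*(ii) if $u$ is integrable, the solution is dark on $[0,T]$, and $T<\tau_e$, then $a(T)\ne\pm b$.*

*After re-indexing, the same holds for $\delta A_0,\delta A_1$ and any rational $\delta>0$, with the same $f$ and $b$.*

*Proof.* By re-indexing, assume $e\ge e_0$. Consider a chain whose first link is controlled:

$$
\dot x_0=-ux_1,\qquad \dot x_1=ux_0-x_2,\qquad \dot x_j=x_{j-1}-x_{j+1}\quad(2\le j\le n), \tag{4}
$$

where $x_{n+1}=0$. Its generators are antisymmetric. Put $X=(x_1,\dots,x_n)$. The recursion $x_{j-1}=\dot x_j+x_{j+1}$ shows that $x_n\in C^{n-1}$ for integrable $u$, and that $j^{n-1}x_n=\Lambda X$ for a fixed invertible integer matrix $\Lambda$.

Conversely, let $Y$ be smooth with $j^nY$ uniformly small. Then

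$$
X=\Lambda^{-1}j^{n-1}Y,\qquad x_0=\sqrt{1-|X|^2},\qquad u=(\dot x_1+x_2)/x_0
$$

solve (4) with $|u|\le1$.

Apply this to $Y=\rho_0Y_e$. With $\gamma=|\Lambda^{-1}j^{n-1}Y_e(0)|^2$, take $\rho_0=2\mu/(1+\gamma\mu^2)$ for a rational $\mu>0$. Proposition 2 lets us compute a sufficiently small $\mu$ for which $\rho_0$ avoids the exceptional set. The initial point $x^e$ is rational, because its first coordinate is $(1-\gamma\mu^2)/(1+\gamma\mu^2)$. The solution satisfies $F(\Lambda X)=0$ and tends to $x^*=(1,0,\dots,0)$ as $t\to\tau_e$. If $\tau_e<\infty$, its pulse $u_e$ extends smoothly to $\tau_e$.

Let $m=\deg F$ and $\hat a(x)=1\oplus x\oplus x^{\otimes2}\oplus\dots\oplus x^{\otimes m}\in\mathbb R^M$. Along (4), this vector obeys an equation of the form (3), with rational antisymmetric generators $\hat A_0,\hat A_1$. Choose a rational $f$ with $\|f\|\le1$ such that $f^{\mathsf T}\hat a(x)$ is a positive constant times $F(\Lambda X)$. Let $\mathcal V$ be the subspace generated from $f$ by $\hat A_0,\hat A_1$. Its orthogonal projector $P$ is rational and commutes with both generators. Set

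$$
A_j=P\hat A_j,\qquad a_e=P\hat a(x^e),\qquad b=P\hat a(x^*).
$$

Then $a=P\hat a(x)$ solves (3), and it is dark exactly when $x_n$ solves (2). This gives (i). Letting $t\to\tau_e$ gives $\|a_e\|=\|b\|$ and $f^{\mathsf T}b=0$. Also $A_0b=0$, since $x^*$ is stationary for $u=0$.

For (ii), suppose that $a(T)=\pm b$, and extend the pulse by zero. The vector $a$ then stays at $\pm b$, so it is dark for all time. By Proposition 2(c), $x_n=\rho_0Y_e$ on $[0,\tau_e)$. Hence $X$ is nonzero there and tends to $0$. But $|X|$ is constant on $[T,\tau_e)$, where $u=0$. This is a contradiction.

Taking $T=0$ gives $a_e\ne b$, so $b\ne0$. If $A_1b=0$, then $b$ would be orthogonal to all of $\mathcal V$, which is impossible. The last assertion follows by rescaling time. ∎

We now enforce darkness with a probe qubit. Rescale so that $\|A_0\|,\|A_1\|\le1/4$. For $N\ge 2M+3$, write

$$
\mathbb C^N=(\mathbb C^M\otimes\mathbb C^2)\oplus\mathbb C^{N-2M}.
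$$

Operators on the first summand are extended by zero. Let $\mathcal A$ be the orthogonal complement of $\mathcal V_{\mathbb C}\otimes\mathbb C^2$, and let $c_0,c_1$ be two standard basis vectors of the second summand. With $\kappa=1/12$, define

$$
\begin{aligned}
H_0&=iA_0\otimes I+\kappa\,(ff^{\mathsf T}\otimes\sigma_z+C+C^\dagger)+R_0,\\
H_1&=iA_1\otimes I+R_1,\\
C&=c_0\,(f\otimes|0\rangle)^\dagger+c_1\,(f\otimes|1\rangle)^\dagger .
\end{aligned} \tag{5}
$$

Here $R_0,R_1$ are traceless Hermitian matrices supported on $\mathcal A$. The terms $C,R_0,R_1$ serve only to make the system controllable.

For $\eta\in(1/2,1]$, define $\alpha\in[0,\pi/2)$ by $\cos\alpha=2\eta-1$, and put

$$
\psi_e=a_e\otimes(|0\rangle+|1\rangle),\qquad
\phi_\eta=b\otimes(|0\rangle+e^{-i\alpha}|1\rangle). \tag{6}
$$

Any departure from darkness turns the probe away from its target orientation. The next proposition shows that no pulse can undo this within the horizon.

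**Proposition 4.** *Let $T\le1$, let $u$ be integrable, and let $a$ solve (3) with $a(0)=a_e$. For any $R_0,R_1$ as above,*

$$
\mathcal F(\phi_\eta,U(T)\psi_e)\le\eta .
$$

*Equality holds if and only if $a$ is dark on $[0,T]$ and $a(T)=\pm b$.*

*Proof.* Normalise $a_e$ and $b$ to unit length, and let $|+\rangle=(|0\rangle+|1\rangle)/\sqrt2$. Put

$$
\psi(t)=U(t)(a_e\otimes|+\rangle),\qquad \psi^0(t)=a(t)\otimes|+\rangle,\qquad \chi=\psi-\psi^0 .
$$

Let $g=f^{\mathsf T}a$, $E=\int_0^Tg^2$ and $\beta=2\kappa\int_0^T|g|$. By Cauchy–Schwarz, $\beta^2\le4\kappa^2E$.

Write $H=H^0+Q$, where $H^0=i(A_0+uA_1)\otimes I$. For every unit vector $\xi\in\mathbb C^2$, equation (5) gives

$$
\|Q(a\otimes\xi)\|\le2\kappa|g|. \tag{7}
$$

Since $i\dot\chi=H\chi+Q\psi^0$ and $\chi(0)=0$, unitarity gives $\|\chi(t)\|\le\beta$.

Let $\Sigma=I\otimes\sigma_y$. The vector $\Sigma\psi^0$ evolves under $H^0$ and is orthogonal to $\psi^0$. Using $\langle+|\sigma_y\sigma_z|+\rangle=i$, we obtain

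$$
\frac{d}{dt}\langle\Sigma\psi^0|\chi\rangle
=-i\langle\Sigma\psi^0|Q\psi\rangle
=\kappa g^2-i\langle Q\Sigma\psi^0|\chi\rangle .
$$

By (7), the last term integrates to at most $\beta^2$ in modulus. At time $T$, therefore,

$$
\langle\psi|\Sigma\psi\rangle
=2\,\mathrm{Re}\langle\Sigma\psi^0|\chi\rangle+\langle\chi|\Sigma\chi\rangle
\ge2\kappa E-3\beta^2\ge\kappa E. \tag{8}
$$

Let $\mathsf p,\mathsf x,\mathsf y$ be the expectations in $\psi(T)$ of $bb^{\mathsf T}\otimes I$, $bb^{\mathsf T}\otimes\sigma_x$ and $bb^{\mathsf T}\otimes\sigma_y$. Then $\mathsf x^2+\mathsf y^2\le\mathsf p^2$. The operator $\Sigma$ has norm one and commutes with the projector $bb^{\mathsf T}\otimes I$, so (8) implies

$$
\mathsf y\ge\kappa E-(1-\mathsf p). \tag{9}
$$

Consequently,

$$
\begin{aligned}
2\mathcal F&=\mathsf p+\mathsf x\cos\alpha-\mathsf y\sin\alpha\\
&\le2\eta-(1+\cos\alpha-\sin\alpha)(1-\mathsf p)-(\mathsf p-\mathsf x)\cos\alpha-\kappa E\sin\alpha\le2\eta .
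\end{aligned}
$$

Equality forces $\mathsf p=\mathsf x=1$. Then $\mathsf y=0$, and (9) gives $E=0$. So $a$ is dark and $\psi=\psi^0$, and $\mathsf p=1$ means $a(T)=\pm b$. Conversely, these conditions give $\psi(T)=\pm b\otimes|+\rangle$, whose fidelity with $\phi_\eta$ is $\eta$. ∎

**Proposition 5.** *There are rational $R_0,R_1$ of arbitrarily small norm for which the system (5) is operator controllable.*

The proof is in the Supplementary Material.

## 6. Main Result

**Theorem 6.** *For every sufficiently large $N$ there is an operator-controllable $N$-level system $H_0+u(t)H_1$, with rational matrices and $\|H_0\|+\|H_1\|\le1$, with the following property. There are a computable sequence of rational states $\psi_e$, and states $\phi_\eta$ for $\eta\in(1/2,1]$, such that*

$$
\min\{T_\eta(\psi_e,\phi_\eta),\,1\}=\min\{\tau_e,\,1\}\qquad\text{for all }e\text{ and }\eta. \tag{10}
$$

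*If $\tau_e\le1$, the minimal time is attained by a smooth pulse. Equation (10) remains true if the bound $|u|\le1$ is dropped and all integrable pulses are allowed. The state $\phi_\eta$ has entries in $\mathbb Q(i,\eta,\sqrt{\eta(1-\eta)})$.*

*Proof.* Take (5) and (6), with $\|R_0\|,\|R_1\|\le1/8$ chosen by Proposition 5. Then $\|H_0\|+\|H_1\|\le\frac12+\frac16+\frac14<1$.

Suppose an integrable pulse reaches fidelity at least $\eta$ at a time $T\le1$. By Proposition 4, the solution of (3) is dark and ends at $\pm b$. By Proposition 3(ii), $T\ge\tau_e$. If $\tau_e\le1$, the pulse $u_e$ of Proposition 3(i) reaches fidelity $\eta$ at time $\tau_e$, again by Proposition 4. ∎

The target is rational for a dense set of thresholds, including $\eta=9/10$, $100/101$ and $1$. Every bounded pulse of duration at most one satisfies $\int\|H\|\le1<\pi$, which is the convergence criterion for the Magnus expansion [17] assumed in [4].

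**Corollary 7.** *Fix the system of Theorem 6, a rational $\eta\in(1/2,1]$, and the target $\phi_\eta$.*

*(a) The values in $(0,1)$ of $T_\eta(\psi,\phi_\eta)$, as $\psi$ ranges over rational states, are exactly the left-c.e. reals in $(0,1)$. One rational state $\psi_\Omega$ has minimal time $\Omega$.*

*(b) For no constant $c\ge1$ is there an algorithm that, given a rational $\psi$, approximates $T_\eta(\psi,\phi_\eta)$ within a factor $c$. Deciding whether $T_\eta(\psi,\phi_\eta)\le T$, for rational $\psi$ and $T$, is $\Pi^0_1$-complete.*

*(c) Let $(T_r)$ and $(\epsilon_r)$ be computable sequences of reals with $\epsilon_r\to0$. Then $|T_r-T_\eta(\psi_\Omega,\phi_\eta)|>\epsilon_r$ for infinitely many $r$.*

*(d) On the fixed horizon $[0,1]$, take $H=s(t)H_0+u(t)H_1$ with $|u|\le s\le1$. The minimum of $\int_0^1s^2$, subject to $\mathcal F(\phi_\eta,U(1)\psi_\Omega)\ge\eta$, is the uncomputable number $\Omega^2$.*

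*Proof.* Part (a) combines (10) with Proposition 9 of the Supplementary Material.

For (b), fix a positive rational $q<c^{-2}$. From a Turing machine, compute $e$ such that $\tau_e=1$ if it halts and $\tau_e=q$ otherwise. An approximation within a factor $c$, or a comparison with $q$, would decide halting. Membership in $\Pi^0_1$ follows from Proposition 9.

If (c) failed, $\Omega$ would be computable.

For (d), the time change $t\mapsto\int_0^ts$ shows that every feasible pulse has $\int s\ge\Omega$, and hence $\int s^2\ge\Omega^2$. The constant $s=\Omega$, with the rescaled optimal pulse, attains this value. ∎

Part (c) applies to any hierarchy with computable values, whatever its relaxations are. Part (d) is an energy-minimisation problem with a fidelity constraint, of the kind suggested in [4].

The result extends to full gates at the cost of two more controls.

**Theorem 8.** *There is an operator-controllable system (1) with three controls, rational matrices and $\sum_j\|H_j\|\le1$, with the following property. From any $e$ with $\tau_e\in[1,2]$, one can compute a rational $U_e^*\in SU(N)$ such that $T(U^*_e)=\tau_e$. In particular, some rational gate has minimal time $1+\Omega$.*

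The proof is in the Supplementary Material.

## 7. Conclusions

For controllable closed systems with bounded pulses, the best fidelity attainable by a given time is computable. The time needed to attain a given fidelity need not be, even with one control. Certified lower bounds such as those of [7] are thus the strongest general guarantee available: one can approach the minimal time from below, but cannot in general tell how close one is.

The result has limits. Our dimension is fixed but large, and we have not estimated it. The Hamiltonians are not generic, and the target is matched exactly to the threshold. Some such matching is unavoidable, since a computable threshold $\eta<1$ gives a computable minimal time unless $\eta\mapsto T_\eta$ jumps there (Proposition 9). We have not proved Theorem 8 with fewer than three controls, and we do not know whether the phenomenon occurs for a few qubits with local couplings.

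## Supplementary Material

### A. Blow-up at a prescribed time

We prove Proposition 1. We use the theorem of Davis, Putnam, Robinson and Matiyasevich [13]: every computably enumerable set of integer tuples is a projection of the set of integer zeros of an integer polynomial.

Let $q(\xi)=\xi_1/(1+\xi_2^2)$. Its values at integer points are dense in $\mathbb R$. The theorem gives $D\in\mathbb Z[e,\xi_1,\dots,\xi_\ell]$ such that, for $e\ge1$ and integers $\nu_1,\nu_2$,

$$
q(\nu)<\tau_e\iff D(e,\nu)=0\text{ for some integers }\nu_3,\dots,\nu_\ell .
$$

Put $\Gamma=c\,(1+e^2+|\xi|^2)^c$. Choose the integer $c$ so large that $\Gamma\ge2+2|\xi|$, $\Gamma\ge|q(\xi)|$, and $\Gamma$ bounds the sup-norm Lipschitz constants of $q$ and $D(e,\cdot)$ on the cube of radius one about $\xi$.

For $s\ge0$, define

$$
\xi_j(s)=s\sin(s^{2j}),\qquad \varpi(s)=2\arctan s,
$$

$$
S=D(e,\xi)^2+\sum_j\sin^2(\varpi\xi_j)+\frac1{1+s^2},\qquad
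G(s)=q(\xi)-\Gamma^{-1}-\Gamma^7S .
$$

We claim that

$$
G(s)<\tau_e\ \text{ for all }s,\qquad \limsup_{s\to\infty}G(s)=\tau_e. \tag{11}
$$

*Upper bound.* If $S\ge\Gamma^{-6}$, then $G\le q-\Gamma\le0$. Otherwise, $\epsilon=\sqrt S<\Gamma^{-3}$. Since $\cos(\varpi/2)=(1+s^2)^{-1/2}\le\epsilon$, we have $0\le\pi-\varpi\le\pi\epsilon$. So $|\sin\pi\xi_j|\le\epsilon(1+\pi|\xi|)$, and a nearest integer point $\nu$ satisfies $|\xi_j-\nu_j|\le\Gamma\epsilon$. Thus $|D(e,\nu)|\le(1+\Gamma^2)\epsilon<1$, which forces $D(e,\nu)=0$. It follows that

$$
G\le q(\nu)+\Gamma^2\epsilon-\Gamma^{-1}\le q(\nu)<\tau_e .
$$

*Limit.* Every point $\xi^*\in\mathbb R^\ell$ is a limit point of $\xi(s)$ as $s\to\infty$. Indeed, start at a large $s$. For $j=1,\dots,\ell$ in turn, increase $s$ by $O(s^{1-2j})$ to make $\xi_j=\xi_j^*$; this is possible by the intermediate value theorem. The $j$th move changes each earlier coordinate $\xi_i$ by $O(s^{2i+1-2j})=O(1/s)$.

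Hence $\limsup G\ge q(\nu)-\Gamma(e,\nu)^{-1}$ for each integer zero $\nu$. There are zeros with $q(\nu)\to\tau_e$, and they leave every bounded set because $q(\nu)<\tau_e$. This proves (11).

Now solve

$$
\dot s=8(e+s)^3\,w,\qquad w=t-G(s)+\frac1{e+s},\qquad s(0)=0,
$$

on its maximal interval $[0,t_\infty)$. Since $G(0)<0$, we have $w(0)>0$. At a zero of $w$ we would have $\dot w=1$, so there is no first zero. Thus $w>0$ and $s$ increases.

If $\tau_e<\infty$, put $v=\tau_e-t-\frac1{2(e+s)}$. Then $v(0)>0$, because $\tau_e\ge1/e$. At a zero of $v$, (11) gives $w\ge\frac1{2(e+s)}$, whence

$$
\dot v=-1+\frac{\dot s}{2(e+s)^2}\ge1 .
$$

So $v$ stays positive, and $t_\infty\le\tau_e$. If $t_\infty<\infty$, then $s\to\infty$, and $w>0$ gives $t_\infty\ge\limsup G=\tau_e$. In all cases, $t_\infty=\tau_e$.

Finally, take as coordinates $y$ the functions

$$
t,\ e,\ s,\ \varpi,\ \frac1{e+s},\ \frac1{1+s^2},\ \frac1{1+\xi_2^2},\ \frac1\Gamma,\ \sin s^{2j},\ \cos s^{2j},\ \sin\varpi\xi_j,\ \cos\varpi\xi_j .
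$$

Their time derivatives are polynomials in $y$ with rational coefficients. Their initial values are rational functions of $e$ without positive poles. Either $s$ or $t$ tends to infinity as $t\to\tau_e$. ∎

### B. Reduction to one scalar signal

We prove Proposition 2. Add a variable $\rho$ with $\dot\rho=-2(y\cdot p(y))\rho$, so that

$$
\rho(t)=\rho_0\exp(|y^0(e)|^2-|y(t)|^2).
$$

Write the enlarged system as $\dot z=\tilde p(z)$, with $z=(y,\rho)$, and let $\mathcal D=\tilde p\cdot\nabla$. For a polynomial $h(y)$, define polynomials $h_j(y)$ by $\mathcal D^j(\rho h)=\rho h_j$. Put $r=2d+1$ and

$$
\Phi(y,\rho)=\rho\,(h_0(y),\dots,h_r(y)).
$$

*Step 1: for some $h\in\mathbb Q[y]$, the map $\Phi$ is injective and nowhere zero on $\mathbb C^d\times\mathbb C^*$.*

Let $\mathcal P$ be the space of complex polynomials of degree at most $2r+1$. Given points $\bar y\ne y'$, choose an affine function $l$ with $l(\bar y)=1$ and $l(y')=0$. For $0\le j\le r$, consider $h=l^{r+1}(y_1-\bar y_1)^j$. Then $h_i(y')=0$ for all $i\le r$. Since $p_1=1$, we also have $h_i(\bar y)=0$ for $i<j$, and $h_j(\bar y)=j!$.

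For each $\lambda\in\mathbb C$, the $r+1$ linear conditions $h_i(\bar y)=\lambda h_i(y')$ on $h\in\mathcal P$ are therefore independent. The triples $(\bar y,y',\lambda)$ form a family of dimension $2d+1<r+1$. So the polynomials $h$ that satisfy these conditions for some triple lie in a proper algebraic subset of $\mathcal P$. Choose a rational $h$ outside it. The case $\lambda=0$ gives $\Phi\ne0$, and injectivity follows.

Define $Y_e=\exp(|y^0(e)|^2-|y|^2)\,h(y)$. Its $j$th derivative is the same expression with $h_j$ in place of $h$. Each function $e^{-|y|^2}h_j(y)$ is bounded on $\mathbb R^d$ and vanishes at infinity. This proves (a) and (b) for any $n>r$.

*Step 2: a rational inverse.*

Let $\mathsf e,\varrho$ be indeterminates. The Taylor map

$$
g\longmapsto\sum_{j\ge0}(\mathcal D^jg)(y^0(\mathsf e),\varrho)\,\frac{t^j}{j!}
$$

is a ring homomorphism from $\mathbb Q[z]$ to the domain $\mathbb Q(\mathsf e,\varrho)[[t]]$. Its kernel $\mathfrak p$ is prime and does not contain $\rho$. By analyticity, the elements of $\mathfrak p$ vanish along each solution starting at $(y^0(e),\rho_0)$.

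Embed the fraction field of $\mathbb Q[z]/\mathfrak p$ in $\mathbb C$, and let $\zeta$ be the image of $z$. By Step 1, every automorphism of $\mathbb C$ that fixes $\Phi(\zeta)$ also fixes $\zeta$. Hence the coordinates of $\zeta$ lie in $\mathbb Q(\Phi(\zeta))$. There are thus a polynomial $\Delta$ and a polynomial vector $\Psi$, both over $\mathbb Q$, such that

$$
g_*:=\Delta\circ\Phi\notin\mathfrak p,\qquad g_*z-\Psi\circ\Phi\equiv0\pmod{\mathfrak p}. \tag{12}
$$

For some $j$, the expression $(\mathcal D^jg_*)(y^0(\mathsf e),\varrho)$ is a nonzero polynomial in $\varrho$ over $\mathbb Q(\mathsf e)$. It remains nonzero when $\mathsf e$ is specialised to any integer $e\ge e_0$, for a suitable $e_0$. Its rational roots form the exceptional set in (c). For all other rational $\rho_0>0$, the function $g_*(z(t))$ is not identically zero.

By Hilbert's basis theorem, there is $K\ge1$ such that all $\mathcal D^jg_*$ lie in the ideal generated by $g_*,\dots,\mathcal D^Kg_*$. Every zero of the nonzero analytic function $g_*(z(t))$ therefore has order at most $K$.

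*Step 3: the equation.*

Put $n=r+K+1$ and $Z=\Psi(j^rY)/\Delta(j^rY)$, with components $(Z_y,Z_\rho)$. Consider the equations

$$
\dot Z=\tilde p(Z),\qquad Y=Z_\rho\,h(Z_y). \tag{13}
$$

They are rational in $j^{r+1}Y$. Clear their denominators with a power of $\Delta$, and let $F$ be the sum of the squares of the resulting polynomials.

Write $\bar Y=\rho_0Y_e$, so that $j^r\bar Y=\Phi(z)$. By (12), $\bar Y$ satisfies (13) away from the isolated zeros of $g_*(z(t))$. By continuity, it satisfies (2) everywhere.

Let $Y$ be any $C^{n-1}$ solution of (2) on $[0,T]$. Suppose that its $(n-1)$-jet agrees with that of $\bar Y$ at some $t_0<\min(T,\tau_e)$. As $t\downarrow t_0$, Taylor's theorem and Step 2 give

$$
j^rY-j^r\bar Y=o((t-t_0)^K),\qquad |\Delta(j^r\bar Y)|\ge\mathrm{const}\cdot(t-t_0)^K ,
$$

with a positive constant. It follows that $\Delta(j^rY)\ne0$ just after $t_0$, and that $Z(t)\to z(t_0)$.

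Thus (13) holds just after $t_0$. Uniqueness for $\dot z=\tilde p(z)$ gives $Z=z$ there, and the second equation gives $Y=\bar Y$. Agreement of jets is a closed condition, so it propagates from $0$ through $[0,T]\cap[0,\tau_e)$. This proves (c). ∎

### C. Controllability

We prove Proposition 5, adapting standard arguments on transition frequencies [18] and on the spread of control through a network [19].

**Lemma.** *Let $\mathfrak g\subseteq\mathfrak{su}(N)$ be a Lie subalgebra containing $\mathfrak{su}(\mathcal S_0)$, where $\dim\mathcal S_0\ge3$. Then $\mathfrak g$ contains $\mathfrak{su}(\mathcal S)$ for some $\mathfrak g$-invariant subspace $\mathcal S\supseteq\mathcal S_0$.*

*Proof.* Take $\mathcal S\supseteq\mathcal S_0$ of maximal dimension with $\mathfrak{su}(\mathcal S)\subseteq\mathfrak g$. Let $B:\mathcal S\to\mathcal S^\perp$ be the off-diagonal block of some $X\in\mathfrak g$. For $K\in\mathfrak{su}(\mathcal S)$, the bracket $[X,K]$ equals $BK-(BK)^\dagger$ modulo $\mathfrak{su}(\mathcal S)$. Iterating, $\mathfrak g$ contains $BY-(BY)^\dagger$ whenever $Y$ is a product of elements of $\mathfrak{su}(\mathcal S)$.

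Since $\dim\mathcal S\ge3$, these products span all complex endomorphisms of $\mathcal S$ over $\mathbb R$. So $\mathfrak g$ contains all anti-Hermitian couplings between $\mathcal S$ and the range of $B$. These generate $\mathfrak{su}(\mathcal S\oplus\operatorname{ran}B)$, and maximality gives $B=0$. ∎

The pairs $(R_0,R_1)$ for which (5) is not controllable form a real algebraic set. As $\mathcal A$ is a rational subspace, it suffices to exhibit one pair outside this set, not necessarily small or rational.

In an orthonormal basis of $\mathcal A$, take $R_1$ diagonal with generic eigenvalues $\mu_j$ summing to zero. Let all off-diagonal entries of $R_0$ equal one. For $j\ne l$, the difference $\mu_j-\mu_l$ then occurs for no other ordered pair of eigenvalues of $H_1$. Polynomials in $\operatorname{ad}_{iH_1}$, applied to $iH_0$, isolate both generators of the transition between $j$ and $l$. So the generated Lie algebra contains $\mathfrak{su}(\mathcal A)$.

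The invariant subspace $\mathcal S\supseteq\mathcal A$ given by the lemma contains $H_0c_0$ and $H_0c_1$, and hence $f\otimes\mathbb C^2$. The range of $H_j-iA_j\otimes I$ therefore lies in $\mathcal S$, so $\mathcal S$ is invariant under each $A_j\otimes I$. By the definition of $\mathcal V$, we conclude that $\mathcal S=\mathbb C^N$. ∎

### D. Gates

We prove Theorem 8. A dark pulse moves the required states correctly, but leaves an unknown unitary on their complement. We add a correction stage that removes it and whose duration is fixed exactly by the target.

*The system.* Work in $(\mathbb C^M\otimes\mathbb C^2)\oplus\mathbb Cc$, where $c$ is an extra basis vector. Put $\mathcal B=b\otimes\mathbb C^2$ and $J=-i\sigma_y$, which is real and antisymmetric. For a Hermitian $\Pi$, write $\widehat\Pi=\Pi-(\operatorname{tr}\Pi)cc^\dagger$.

Choose small rational matrices $\Pi_1,\Pi_2\succeq0$, with kernel $\mathcal B$, such that $i\widehat\Pi_1,i\widehat\Pi_2$ generate $\mathfrak{su}(\mathcal B^\perp)$. This is possible because generating pairs are generic, as in Section C. For a small rational $\delta>0$, set

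$$
\begin{aligned}
H&=H^0+\widehat{\Pi(t)},\\
H^0&=i\delta\,\big[(A_0+uA_1)\otimes I+w\,I\otimes J\big],\\
\Pi(t)&=\delta\,ff^{\mathsf T}\otimes I+v\Pi_1+w\Pi_2 .
\end{aligned}
$$

Here $u\in[-1,1]$ and $v,w\in[0,1]$; an affine change of controls gives the form (1). We may assume that $\Pi(t)\preceq I/4$ and $\sum_j\|H_j\|\le1$. We use Proposition 3 for $\delta A_0,\delta A_1$.

The coefficients of $v$ and $w$ preserve $\mathcal B$ and commute on it. For small $\delta$, their restrictions to $\mathcal B^\perp$ still generate $\mathfrak{su}(\mathcal B^\perp)$. Taking commutators, the Lie algebra of the system contains $\mathfrak{su}(\mathcal B^\perp)$. The operator $A_1\otimes I$ maps $\mathcal B$ injectively into $\mathcal B^\perp$, so $\mathcal B$ contains no nonzero invariant subspace. The lemma of Section C now gives controllability.

*The correction stage.* Put $\theta=2\arctan(\delta/4)$ and $t_*=\theta/\delta$. The matrix $e^{\theta J}$ is rational, the number $t_*\le1/2$ is computable, and $t_*\to1/2$ as $\delta\to0$. A pulse of duration $t_*$ with $u=0$ and $w=1$ has propagator $e^{\theta J}\oplus V$ on $\mathcal B\oplus\mathcal B^\perp$, where $V\in SU(\mathcal B^\perp)$ depends on $v$.

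We use the following case of the strong accessibility theorem [20]. If $X,Y$ generate the simple Lie algebra of a connected Lie group, then the products $e^{s_1X}e^{s_2Y}e^{s_3X}\cdots$, with $s_j\ge0$ and a prescribed positive total duration, form a set with nonempty interior.

Apply this with $\delta=0$, duration $1/2$ and $v\in\{0,1\}$. By Sard's theorem, for some switching pattern the map from durations to $V$ has a regular point. Rescale the durations to total $t_*$. By the implicit function theorem, there is an open set $\mathcal O\subset SU(\mathcal B^\perp)$ all of whose elements are attained for every sufficiently small $\delta$.

Fix a rational $V_*\in\mathcal O$. Rational points are dense: use the Cayley transform, and correct the determinant by a phase on one rational line.

*The target.* Given $e$ with $\tau_e\in[1,2]$, compute $e'$ with $\tau_{e'}=\tau_e-t_*$, and write $a_*=a_{e'}$. Let $O$ be the reflection in $(a_*+b)^\perp$ followed by the reflection in $b^\perp$. It is a rational rotation with $Oa_*=b$. By Proposition 3(i), $\|a_*-b\|\le\mathrm{const}\cdot\delta$, and so $\|O-I\|\le\mathrm{const}\cdot\delta$, uniformly in $e$. Define

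$$
U_e^*=(e^{\theta J}\oplus V_*)\,\big((O\otimes I)\oplus1\big).
$$

*Upper bound.* Apply $u_{e'}$ with $v=w=0$ for time $\tau_{e'}$. The resulting propagator $U_1$ maps $a_*\otimes\xi$ to $b\otimes\xi$ for every $\xi$, and $\|U_1-I\|\le\mathrm{const}\cdot\delta$. Hence $U_e^*U_1^{-1}=e^{\theta J}\oplus V$, with $V\in\mathcal O$ once $\delta$ is small. The correction stage completes the gate at time $\tau_{e'}+t_*=\tau_e$.

*Lower bound.* Suppose $U(T)=U_e^*$ with $T\le2$. Let $\psi$ and $\psi^0$ evolve from $a_*\otimes|0\rangle$ under $H$ and $H^0$, respectively. Then

$$
\psi^0(t)=a(t)\otimes\exp\Big(\delta J\int_0^tw\Big)|0\rangle
$$

is real and orthogonal to $c$. Put $E=\int_0^T\langle\psi^0|\Pi\psi^0\rangle$ and $\beta=\int_0^T\|\Pi\psi^0\|$. Since $0\preceq\Pi\preceq I/4$, we have $\beta^2\le E/2$. As in Proposition 4, $\|\psi-\psi^0\|\le\beta$, and

$$
\frac d{dt}\langle\psi^0|\psi\rangle=-i\langle\psi^0|\Pi\psi^0\rangle-i\langle\Pi\psi^0|\psi-\psi^0\rangle .
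$$

Both $\psi(0)$ and $\psi(T)=b\otimes e^{\theta J}|0\rangle$ are real. Integrating the imaginary part gives $E\le\beta^2\le E/2$, so $E=0$.

Thus $\psi=\psi^0$, the solution $a$ is dark, and $w=0$ at almost all times at which $a\ne\pm b$. The endpoint condition gives $a(T)=\pm b$ and $\delta\int_0^Tw\equiv\theta\pmod\pi$, so $\int_0^Tw\ge t_*$. By Proposition 3(ii), $T\ge\tau_{e'}$ and $w=0$ almost everywhere on $[0,\tau_{e'})$. Since $w\le1$, we conclude that $T\ge\tau_{e'}+t_*=\tau_e$. ∎

### E. What remains computable

**Proposition 9.** *Consider an operator-controllable system (1), with $|u_j|\le1$ and computable matrices, states, gate and threshold $\eta\le1$.*

*(a) The largest fidelity $m(T)$ attainable by time $T$ is computable.*

*(b) The times $T_\eta$ and $T(U^*)$ are left-c.e., uniformly in the data.*

*(c) If $\eta<1$ and $T_{\eta'}\to T_\eta$ as $\eta'\downarrow\eta$, then $T_\eta$ is computable.*

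*Proof.* Let $\lambda=\sum_j\|H_j\|$. On each time slice of length $h$, replace a pulse by its average; this is the first Magnus term. The two propagators on the slice agree to first order, and each has a remainder of norm at most $(h\lambda)^2/2$. The total error is at most $Th\lambda^2$. Rounding the averages and the final time to finite grids proves (a).

The maximum $m(T)$ is attained, since the pulses form a weak-* compact set on which the propagator is continuous. Hence $T<T_\eta$ if and only if $m(T)<\eta$, and this condition is semidecidable. Replacing the fidelity by $-\|U-U^*\|$ gives the same conclusion for gates. This proves (b).

Under the hypothesis of (c), every $T>T_\eta$ satisfies $m(T)>\eta$. This condition is also semidecidable, and it implies $T\ge T_\eta$. So $T_\eta$ can be approximated from both sides. ∎
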